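# Nothing to Distill, Something to Learn: Per-Example Teacher Routing Attains the Joint Leap Exponent of Gaussian Multi-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

FORTE trains a student by admitting, on each example, only the teacher gradients that agree with the task gradient. Its proven advantage over normalized teacher averaging is a conditional constant factor. We show that routing changes what can be learned efficiently. We study the router with a scalar representation, frozen affine heads, batch size one and no moving average. Its example weights are *complete*: they detect every dependence on the label and all teachers jointly. For any fixed Gaussian multi-index model with a finite fourth label moment, stagewise routed SGD on bilinear units with polynomial features then recovers the hidden subspace from $O(d^{\max(1,p^*/2)}\log d)$ examples. Here $p^*$ is the leap exponent of the label and teachers together, and for $p^*\ge2$ the power of $d$ matches the low-degree lower bound. We also give a task whose teachers are independent of the input. Routing learns it from $O(d^2\log d)$ examples, while every method that combines separately averaged gradients needs exponential resources in the statistical query model.

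## 1 Introduction

Molecular predictors are often trained with information that is unavailable at deployment. Teachers see conformations or electron densities, and the student sees a 2D graph. Distillation is usually explained by imitation: the student learns the part of each teacher's output that its own input can predict.

The results reported for FORTE (Anonymous, 2027) suggest that this explanation is incomplete. With a GIN student, average ROC-AUC is 70.6 without teachers and 70.8 with uniform distillation. Routing the same teachers separately on each molecule raises it to 76.5. The accompanying theory compares constants in optimization bounds under an isometry assumption. It leaves open whether routing can learn anything that aggregation cannot.

We approach this question through the information in an update. An averaged task gradient depends on the law of the input and the label. An averaged teacher gradient depends on the law of the input and that teacher. A router compares the label with every teacher *before* averaging, so it depends on their joint law. Consider a teacher that reports the handedness of a molecule, which the student cannot see. There may be nothing to imitate. Yet the way the label changes with handedness can reveal which visible features matter.

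We prove that FORTE's rule has access to all such joint information, and that a suitable student can use it at the best known polynomial-time sample exponent. Appendix A discusses earlier work. Our contributions are as follows:

- **Completeness.** With a scalar representation and random frozen heads, the router's weights detect every joint dependence on the label and teachers. This needs no assumption on the input distribution.
- **Sample complexity.** On Gaussian multi-index models, stagewise routed SGD on a specific bilinear student attains the joint leap exponent. Every update is the supervised update multiplied by a number in $[1,1+\lambda]$.
- **Separation.** In the statistical query model, routing is exponentially stronger than aggregation. With at least two teachers, it is also exponentially stronger than gating each teacher separately.

## 2 Routing as a Joint Statistic

### 2.1 The Learning Problem

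Let $x\sim N(0,I_d)$ and $\xi=U^\top x$, where the unknown matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns. A training example contains $x$ and an outcome
$$\omega=(y,z_1,\dots,z_K),$$
with label $y\in\mathbb R$ and teacher embeddings $z_k\in\mathbb R^{d_k}$. Given $\xi$, the outcome is independent of $x$. The law $P$ of $(\xi,\omega)$ is otherwise arbitrary and does not depend on $d$. We allow $K=0$.

**Definition 2.1 (Joint leap exponent).** For a proper subspace $S\subset\mathbb R^r$, let $p(S)$ be the least degree of a mean-zero polynomial $Z$ in $\xi_{S^\perp}$ for which $\mathbb E[Z\mid\omega,\xi_S]$ is not almost surely zero. Set $p^*=\sup_S p(S)$.

This is the generative leap exponent of Damian, Lee and Bruna (2025), written as a supremum over subspaces and applied to the whole outcome. It is finite when $r$ is minimal.

### 2.2 What the Router Computes

The student outputs a scalar representation $h$. Its task loss is $\frac12(\alpha+h-y)^2$, and its $k$th distillation loss is $\frac12\|\beta_k+c_kh-z_k\|^2$. The heads $H=(\alpha,(\beta_k,c_k)_k)$ are frozen. The representation gradients are
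$$g=\alpha+h-y,\qquad u_k=\langle c_k,\beta_k+c_kh-z_k\rangle .$$

We apply Eqs. (6)–(10) of the FORTE paper with batch size one, moving-average parameter zero and compatibility threshold zero. They become
$$b_k=\mathbf 1[gu_k>0],\qquad q_k=\min\Big\{1,\frac{c_{\max}|u_k|}{|g|},\frac{|u_k|}{\varepsilon_c}\Big\},\qquad \varrho=\frac{\sum_kb_kq_ke^{q_k/\tau}}{\varepsilon_0+\sum_kb_ke^{q_k/\tau}},$$
where $\varepsilon_0$ is the null-route constant and $\varrho=0$ if $g=0$. The routed gradient is $(1+\lambda\varrho^2)g$. For any encoder, a training step therefore adds $\eta\,T_H(\omega;h)\nabla h$ to the parameters, where
$$T_H(\omega;h)=(y-\alpha-h)(1+\lambda\varrho^2).\tag{1}$$
We write $T_H(\omega)=T_H(\omega;0)$.

Two conventions hold throughout.

1. If the number of teachers is even, we append one whose embedding is the constant $0$. The resulting odd number is $J$.
2. The constants $\lambda,\tau,c_{\max},\varepsilon_c,\varepsilon_0$ are fixed and positive, and $\varepsilon:=\varepsilon_0e^{-1/\tau}\le1/J$. The published settings give $\varepsilon<10^{-8}$.

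### 2.3 The Training Procedure

**Use a centered bilinear unit.** Fix an integer $p\ge1$. Let $f_v$ be the polynomial of degree at most $p-1$ whose coefficient vector in an orthonormal Hermite basis is $v$. The encoder is
$$h(x)=\langle w,x\rangle f_v(x)-\langle w,\nabla f_v(x)\rangle=:w^\top\Psi(x)v.\tag{2}$$
For $p=1$ this is a two-layer linear unit. For $p=2$ it is a centered gated linear unit with $2d+1$ parameters.

**Turn learned features into teachers.** Given integers $m$ and $L$, set
$$B=(d+1)^{\max(1,p/2)},\qquad \eta=\frac1{LB},\qquad n=\lceil L^2B\log d\rceil,\qquad \iota=d^{-8L^2}.$$
Start with a matrix $W$ with no columns, and repeat the following $r$ times.

1. Add each coordinate of $W^\top x$ to the original teachers. Restrict $w$ and the encoder's input to the orthogonal complement of $W$.
2. Create $m$ independent units, each with standard Gaussian heads, $w\sim N(0,\iota^2I)$ and $v=0$.
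3. Train each unit by one pass of the updates (1) over $n$ fresh examples.
4. Normalize the longest resulting $w$ and append it to $W$.

Every stage has $J\le K+r$.

### 2.4 Theoretical Guarantees

**Theorem 2.2 (Completeness of the router).** *Let $\omega$ have any law with $\mathbb Ey^2<\infty$. Let $Z$ be square integrable, with $\mathbb E[Z\mid\omega]$ not almost surely zero. Then $\mathbb E[Z\,T_H(\omega)]\ne0$ for a set of heads $H$ of positive Gaussian measure.*

**Theorem 2.3 (Routing attains the joint exponent).** *Suppose $\mathbb Ey^4<\infty$ and $p^*\le p$. For every $\delta>0$ there are $m$ and $L$, independent of $d$, with the following property. For all large $d$ and every $U$, the procedure of Section 2.3 uses $O(d^{\max(1,p/2)}\log d)$ examples and, with probability at least $1-\delta$, returns $W$ satisfying*
$$\|WW^\top-UU^\top\|\le\delta .$$

Recovery suffices for prediction. The function $\mathbb E[y\mid\xi]$ is approximated in $L^2$ by a fixed polynomial. For small $\delta$, it is therefore approximated by a polynomial head on $W^\top x$, whose number of coefficients does not depend on $d$.

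The next proposition is the lower bound of Damian, Lee and Bruna (2025) applied to $\omega$. We include a short proof.

**Proposition 2.4 (The exponent is optimal for low-degree tests).** *Let $p(S)=p^*<\infty$. Reveal the directions $US$, and draw the remaining hidden directions uniformly. Let $\mathbb P$ be the law of $n$ examples. Let $\mathbb Q$ be the law in which the unrevealed input coordinates are replaced by independent Gaussians. Suppose $F$ has degree at most $\ell$ in those coordinates, with arbitrary square-integrable dependence on the remaining data. If $n=o((d/\ell)^{p^*/2})$, then*
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$

For the separation, fix $K\ge1$ and a hidden unit vector $u$. Let $y,z_1,\dots,z_K\in\{\pm1\}$ have the law
$$P_u(\omega\mid x)=2^{-K-1}\Big(1+\tfrac12\,y\cos(\sqrt d\,\langle u,x\rangle)+\tfrac12\,yz_1\cdots z_K\operatorname{sign}\langle u,x\rangle\Big).\tag{3}$$
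Summing over $y$ shows that the teacher vector is uniform and independent of $x$.

A *statistical query* of tolerance $\zeta$ returns $\mathbb E\psi(x,\omega)$ up to an adversarial error $\zeta$, where $|\psi|\le1$. Call the query *partial* if $\psi$ ignores at least one of $y,z_1,\dots,z_K$.

**Theorem 2.5 (Exponential separation).** *For the model (3), any $\delta>0$ and all large $d$:*

*(a) There are heads, independent of $d$ and $u$, for which one routed run on the unit $h=v\langle w,x\rangle$ succeeds with $O(d^2\log d)$ examples and inverse-polynomial step size and initialization. With probability at least $1-\delta$, the predictor $\frac12\cos(\sqrt d\,\langle w,x\rangle/\|w\|)$ has mean squared error at most $7/8+\delta$.*

*(b) Consider any algorithm making at most $e^{d/200}$ partial queries of tolerance $e^{-d/200}$. For some $u$ and some valid answers, its predictor has mean squared error at least $1-e^{-d/100}$ with probability $1-e^{-\Omega(d)}$.*

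The zero predictor has error $1$, and the Bayes error tends to $7/8$.

## 3 Consequences

### 3.1 RQ1: How Does Routing Compare with Aggregation?

For any student with bounded gradients, each coordinate of an expected task or teacher gradient is a rescaled partial query. Theorem 2.5(b) therefore covers any processing of these averages, including loss weighting, normalization and gradient surgery. It also covers fused teachers and gates that do not read the label. For $K\ge2$, it covers sums of per-example gates that each read the label and one teacher.

The bound concerns population averages of limited precision. It does not cover exact computations on a small shared batch, which can retain joint information.

Routing, by contrast, can answer every query when outcomes are discrete.

**Corollary 3.1.** *Let $\omega$ take values in a fixed finite set $\Omega$, and let $x$ have any distribution. Every statistical query of tolerance $\zeta$ can be answered from $|\Omega|$ expected routed gradients of accuracy $\zeta/|\Omega|$, using one-parameter students with uniformly bounded features.*

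*Proof.* Apply Theorem 2.2 to the uniform law on $\Omega$. No nonzero function is orthogonal to every $T_H$, so some $|\Omega|$ of them form a basis. Hence $\psi(x,\omega)=\sum_jT_{H_j}(\omega)\psi_j(x)$ with uniformly bounded $\psi_j$. The mean of the $j$th term is minus the expected routed gradient of the student $h=t\psi_j(x)$ at $t=0$. ∎

**Findings.** For finite outcomes, routing has the full power of joint statistical queries. Its interaction among teachers comes from the shared normalization in $\varrho$, which separate gates lack.

### 3.2 RQ2: Must a Teacher Know Anything?

Take $K=0$ and $r=1$, and let $y$ be the Hermite polynomial of degree $q\ge1$ in $\xi$. For large $t$ we have $\mathbb E[(\xi^2-1)\mathbf 1(|y|>t)]>0$, so $p^*\le2$. Theorem 2.3 learns this model from $O(d\log d)$ examples with a single constant teacher. Correlational query lower bounds, which model squared-loss training, correspond to about $d^{q/2}$ examples (Damian, Lee and Soltanolkotabi, 2022).

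**Findings.** A gain from routing does not by itself show that teacher knowledge was transferred. Constant and shuffled teachers are natural controls.

### 3.3 RQ3: Is the Gain Explained by Faster Task Descent?

Lemma B.3 of the FORTE paper shows that restricted isometry bounds the averaged auxiliary gradient by a multiple of the averaged task gradient. In model (3), $\mathbb E[(y-\alpha)x]=0$, whereas $\mathbb E[T_H(\omega)x]$ is a nonzero multiple of $u$ for the heads of Theorem 2.5(a). At leading order in the initialization, the task gradient vanishes and the routed gradient does not.

**Findings.** The exponential gain occurs in a regime that the isometry assumption excludes.

## 4 Conclusion

A compatibility router can use information that is hard to extract from the label alone and absent from the teachers alone. On Gaussian multi-index models, this lets routed SGD attain the joint leap exponent.

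The learning theorem uses a designed student with $O(d^{\max(1,p-1)})$ parameters, small initialization, frozen heads and stagewise training. It takes $r$ and $p$ as inputs, and we do not bound the dependence of its constants on $P$. We have not shown that this mechanism causes the reported molecular gains.

## AI Use Statement

An AI system developed and wrote this paper. The proofs have not been independently refereed or machine checked.

# Appendix

## A Related Work

### A.1 Auxiliary and Privileged Supervision

Du et al. (2018) gate auxiliary gradients by cosine similarity to preserve convergence. FORTE and the method of Yuan and Tao (2026) impose compatibility on each example. Milanesio et al. (2026) analyze online learning with weighted auxiliary losses.

Training-only information goes back at least to Vapnik and Vashist (2009). Lu (2024) and Karchmer (2024) separate multimodal from unimodal learning computationally. Our separation is between training rules that receive the same teachers.

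### A.2 Exponents of Feature Learning

Ben Arous et al. (2021) introduced the information exponent for online SGD. Damian et al. (2024) introduced the generative exponent, which allows transformations of the label. Batch reuse produces such transformations (Lee et al., 2024; Arnaboldi et al., 2024), as do suitable losses (Joshi et al., 2024). Our completeness argument adapts the last paper's idea of studying the span of loss derivatives.

Chen et al. (2025) attain the optimal exponent for single-index models with a gradient method that uses weight perturbations. Zhang et al. (2025) treat generic multi-index models of exponent two.

### A.3 Positioning

The closest work is Damian, Lee and Bruna (2025). Their spectral estimator already attains $O(d^{\max(1,p^*/2)})$ examples, and we do not improve that rate. We borrow their stagewise conditioning and their use of an unbalanced tensor unfolding, which builds on Montanari and Richard (2014). Our second-moment analysis is in the style of streaming PCA (Jain et al., 2016). The query lower bound uses periodic targets (Song et al., 2017; Shamir, 2018) and near-orthogonality (Blum et al., 1994).

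The new results are the completeness of the router, the separation, and the attainment of the exponent by single-example gradient steps. We know of no earlier stochastic gradient procedure that attains it for every multi-index model, even without teachers.

## B Proofs

### B.1 Completeness

*Proof of Theorem 2.2.* Suppose $\mathbb E[ZT_H]=0$ for almost every $H$. Scaling preserves null sets, so we may multiply all the $c_k$ by an integer tending to infinity. Then $q_k\to1$ whenever $b_k=1$. Dominated convergence gives
$$\mathbb E[Z(y-\alpha)G(N)]=0,\qquad G(N)=1+\frac{\lambda N^2}{(N+\varepsilon)^2},\tag{4}$$
where
$$N=\#\{k:(y-\alpha)(\langle c_k,z_k\rangle-t_k)>0\},\qquad t_k=\langle c_k,\beta_k\rangle.$$
By Fubini's theorem, (4) holds for almost every $(\alpha,c,t)$.

Let $\Delta=\sum_{i=0}^J(-1)^i\binom JiG(i)$. We use the identity
$$\sum_{i=0}^J\frac{(-1)^i\binom Ji}{i+\varepsilon}=\frac{J!}{\prod_{i=0}^J(i+\varepsilon)}=:Q$$
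and its derivative in $\varepsilon$. Since $N^2/(N+\varepsilon)^2=1-2\varepsilon/(N+\varepsilon)+\varepsilon^2/(N+\varepsilon)^2$, they give
$$\Delta=\lambda\varepsilon Q\Big(\sum_{i=1}^J\frac{\varepsilon}{i+\varepsilon}-1\Big).$$
This is negative because $\varepsilon\le1/J$.

For almost every box $I\subset\mathbb R^J$, equation (4) holds at all corners $t$ of $I$, and the hyperplanes bounding $I$ have probability zero. Sum (4) over the corners, with sign $-1$ for each lower endpoint.

If $(\langle c_k,z_k\rangle)_k\notin I$, some gate has the same value at both of its endpoints, so the terms cancel. Inside $I$, the alternating sum of $G(N)$ is $\Delta$ when $y>\alpha$ and $(-1)^J\Delta=-\Delta$ when $y<\alpha$. Hence
$$\mathbb E\big[Z\,|y-\alpha|\,\mathbf 1\{(\langle c_k,z_k\rangle)_k\in I\}\big]=0$$
for almost every $(\alpha,c,I)$.

Take two distributional derivatives in $\alpha$. For almost every $c$, the signed measure $\mathbb E[Z\,\mathbf 1\{(y,(\langle c_k,z_k\rangle)_k)\in\cdot\}]$ vanishes. Thus
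$$\mathbb E\Big[Z\exp\Big(\mathrm i\,sy+\mathrm i\sum_k\langle c_k,z_k\rangle\Big)\Big]=0$$
for all $s$ and almost all $c$, and for all $c$ by continuity. Uniqueness of Fourier transforms gives $\mathbb E[Z\mid\omega]=0$, a contradiction. ∎

### B.2 Growth of a Bilinear Unit

Let $M_t$ be independent and identically distributed matrices with at most $d$ rows and $D$ columns. Consider
$$w_{t+1}=w_t+\eta M_tv_t,\qquad v_{t+1}=v_t+\eta M_t^\top w_t,\qquad w_0\sim N(0,I),\quad v_0=0.\tag{5}$$
Let $\Phi_{u,t}$ be the linear map from the state at time $u$ to the state at time $t$.

**Lemma B.1.** *Suppose $A=\mathbb EM_t$ has rank at most $r$, that $\|A\|\le s\le\sqrt V$, and that $\mathbb E(a^\top M_tb)^2\le V$ for all unit $a,b$. Let $B\ge\max(d,\sqrt{dD})$, $\theta=\eta VB/s$ and $R_t=(1+\eta s)^t$. Assume*
$$\theta\le1/10,\qquad R_n\ge d/\theta,\qquad \eta sn\le d/r.$$
*Then:*

*(i) $w_n=A\bar v+e$, where $\mathbb E\|\bar v\|^2\le2rR_n^2/s^2$ and $\mathbb E\|e\|^2\le5\theta rR_n^2$.*

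*(ii) If $\|A\|=s$ and $a$ is a top left singular vector, then $\mathbb E\big(2\langle a,w_n\rangle/R_n-\langle a,w_0\rangle\big)^2\le81\theta$.*

*(iii) $\mathbb E\|\Phi_{u,t}\|^2\le5r(d+D)\big(D+s/(\eta V)\big)R_n^2$ for $u\le t\le n$.*

*Proof.* Project $w_t$ onto the column space of $A$ and $v_t$ onto its row space. Let $X_t$ be the total expected squared norm of these projections. Let $Y_t$ and $Z_t$ be the expected squared norms of the remaining parts of $w_t$ and $v_t$, and put $S_t=X_t+Y_t+Z_t$. Since $M_t-A$ is centered and independent of the past,
$$\begin{aligned}X_{t+1}&\le(1+\eta s)^2X_t+\eta^2VrS_t,\\ Y_{t+1}&\le Y_t+\eta^2Vd\,(X_t+Z_t),\\ Z_{t+1}&\le Z_t+\eta^2VD\,(X_t+Y_t).\end{aligned}$$

Set $\mu=\eta Vd/s$ and $\nu=\eta VD/s$, so that $\mu\le\theta$ and $\mu\nu\le\theta^2$. Also $\eta s\le1$. The envelope $E_t=3rR_t^2+2dR_t$ satisfies $\eta s\sum_{u<t}E_u\le E_t-E_0$.

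We claim that any initialization with $X_0\le r$, $Y_0\le d$ and $Z_0\le\nu$ gives, for $t\le n$,
$$X_t\le2rR_t^2,\qquad Y_t\le3\theta rR_t^2+2dR_t,\qquad Z_t\le\nu E_t.\tag{6}$$
Assume (6) at all times $u<t$. Then $X_u+Y_u\le E_u$, so $Z_t\le Z_0+\nu(E_t-E_0)\le\nu E_t$. Next,
$$Y_t\le d+\eta^2Vd\sum_{u<t}(X_u+Z_u)\le d+\mu(2rR_t^2+\nu E_t)\le3\theta rR_t^2+2dR_t.\tag{7}$$
Finally $S_u\le(1+\nu)E_u$, and therefore
$$\eta^2V\sum_{u<t}\frac{S_u}{R_u^2}\le\eta^2V(1+\nu)\Big(3rn+\frac{4d}{\eta s}\Big)\le7\mu(1+\nu)\le8\theta.\tag{8}$$
It follows that $X_t/R_t^2\le r+8\theta r\le2r$. This proves (6).

For (i), let $\bar v$ be the projection of $\eta\sum_{t<n}v_t$ onto the row space of $A$, and let $e=w_0+\eta\sum_{t<n}(M_t-A)v_t$. Minkowski's inequality and (6) bound $\bar v$. Orthogonality of martingale increments bounds $\mathbb E\|e\|^2$ by the right side of (7) at $t=n$. Since $d\le\theta R_n$, this is at most $5\theta rR_n^2$.

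For (ii), let $b$ be the matching right singular vector and put $\gamma_t^\pm=\langle a,w_t\rangle\pm\langle b,v_t\rangle$. Each step multiplies $\gamma_t^\pm$ by $1\pm\eta s$ and adds a martingale increment of variance at most $2\eta^2VS_t$. By (8),
$$\mathbb E(\gamma_n^+/R_n-\langle a,w_0\rangle)^2\le16\theta,\qquad \mathbb E(\gamma_n^-/R_n)^2\le R_n^{-2}+16\theta\le17\theta.$$
Now use $2\langle a,w_n\rangle=\gamma_n^++\gamma_n^-$.

For (iii), start from each coordinate vector scaled by $\sqrt{\eta V/s}$. These initializations are admissible in (6). Sum the bounds $S_t\le5r(1+\nu)R_n^2$ over the coordinates, and note that $\Phi_{u,t}$ has the law of $\Phi_{0,t-u}$. ∎

### B.3 From the Linear Recursion to the Actual Updates

Take $M_t=T_H(\omega_t)\Psi(x_t)$. After division by $\iota$, the actual iterates obey (5) with $T_H(\omega_t;h_t)$ in place of $T_H(\omega_t)$.

**Lemma B.2.** *Let $\eta\le1$, and let $\Lambda$ exceed a constant depending only on the router. Suppose that, at all relevant indices,*
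$$n,\ \|w_0\|,\ \|\Psi(x_t)\|,\ \|\Phi_{u,t}\|,\ \|c_k\|^2,\ |y_t-\alpha|\ \le\ \Lambda,$$
$$|y_t-\alpha|,\ |\langle c_k,\beta_k-z_{k,t}\rangle|\ \ge\ 1/\Lambda .$$
*If $\iota\le\Lambda^{-8}$, the rescaled actual iterates stay within distance $1$ of (5) through time $n$.*

*Proof.* For $|h|\le\Lambda^{-3}$, neither $g$ nor any $u_k$ changes sign, and all have magnitude at least $1/(2\Lambda)$. On this interval the gates are constant. Each $q_k$ is $4\Lambda^2$-Lipschitz, because $q_k\le1$ and
$$|(\log q_k)'|\le\|c_k\|^2/|u_k|+1/|g|$$
almost everywhere. With fixed gates, $\varrho$ is smooth on $[0,1]^J$. Hence $T_H(\omega_t;\cdot)$ is $\Lambda^4$-Lipschitz on the interval.

Suppose the claim holds before time $t$. The earlier rescaled states have norm at most $2\Lambda^2$, so their outputs satisfy $|h|\le4\iota^2\Lambda^5\le\Lambda^{-3}$. Each actual step therefore differs from the linear step at the same state by at most $8\iota^2\Lambda^{12}$. Propagating these differences by the maps $\Phi_{u,t}$ bounds the error at time $t$ by $8\iota^2\Lambda^{14}\le1$. ∎

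### B.4 Learning the Hidden Subspace

Let $\phi_i$ denote the normalized Hermite polynomials, and define $\mathcal D_af=\langle a,x\rangle f-\partial_af$. For a unit vector $a$, we use three facts.

- The operator $\mathcal D_a$ maps $\phi_{i-1}(\langle a,x\rangle)$ to $\sqrt i\,\phi_i(\langle a,x\rangle)$. Expanding in a product basis gives $\|\mathcal D_af\|_2\le\sqrt p\,\|f\|_2$ when $\deg f\le p-1$.
- By Gaussian integration by parts, $\mathcal D_af$ has mean zero given the coordinates orthogonal to $a$.
- Gaussian hypercontractivity gives $\|F\|_4\le3^{p/2}\|F\|_2$ for polynomials of degree at most $p$.

The first and third facts give, for unit $a,b$,
$$\mathbb E(a^\top M_tb)^2\le p\,3^p(1+\lambda)^2\|y-\alpha\|_4^2.\tag{9}$$
Also $D\le(d+1)^{p-1}$, so the value of $B$ in Section 2.3 is admissible in Lemma B.1.

Put $\Pi=I-UU^\top$. At a stage with current matrix $W$, let $T=T_H(\omega,W^\top x)$ and $A=\mathbb E[T\Psi]$. We regard the columns of $A$ as vectors of $\mathbb R^d$ orthogonal to $W$.

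**Lemma B.3.** *The matrix $A$ has rank at most $r$. There are $s_0,\pi_0>0$ such that, along any sequence of dimensions and matrices $U,W$, where $W$ has $j<r$ orthonormal columns and $\|\Pi W\|\to0$:*

*(i) $\|\Pi A\|\to0$ in probability over $H$;*

*(ii) eventually, $\Pr_H(\|A\|\ge s_0)\ge\pi_0$.*

*Proof.* If $a$ is orthogonal to both $U$ and $W$, the second fact gives $a^\top A=0$. Such vectors have codimension at most $r$ in $W^\perp$. This proves the rank bound.

Fix $O\in\mathbb R^{r\times j}$ with orthonormal columns, and put $\bar T=T_H(\omega,O^\top\xi)$. The head biases have densities, so $T_H(\omega,\cdot)$ is almost surely continuous at $O^\top\xi$. It is dominated by $(1+\lambda)|y-\alpha|$. The law of $(H,\omega,\xi)$ is fixed, and $\mathbb E\|W^\top x-O^\top\xi\|^2\le r\|W-UO\|^2$. Consequently
$$\mathbb E_H\|T-\bar T\|_2^2\to0\quad\text{as }\|W-UO\|\to0,\text{ uniformly in }d.\tag{10}$$

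For (i), it suffices to consider subsequences along which $U^\top W\to O$. Let $a\perp U$ be a unit vector, and let $f=f_v$ have norm one. Since $f$ ignores the directions of $W$, and $\mathbb E[\bar T\mathcal D_af]=0$,
$$a^\top Av=\mathbb E[(T-\bar T)\mathcal D_af]-\mathbb E[T\langle WW^\top a,x\rangle f].$$
Its absolute value is at most $\sqrt p\,\|T-\bar T\|_2+\|T\|_2\|\Pi W\|$. Now apply (10).

For (ii), fix $O$ again. By polarization, the mean-zero polynomials of degree at most $p$ on $O^\perp$ are spanned by the functions $\phi_i(\langle a,\xi\rangle)$ with $1\le i\le p$ and unit $a\perp O$. Since $p^*\le p$, one of them has nonzero conditional mean given $(\omega,O^\top\xi)$. Theorem 2.2 supplies $s_O,\pi_O>0$ such that
$$\Pr_H\big(|\mathbb E[\bar T\phi_i(\langle a,\xi\rangle)]|\ge2s_O\big)\ge2\pi_O.$$

Let $a'$ be the normalized projection of $Ua$ onto $W^\perp$. The first fact gives $\|A\|\ge|\mathbb E[T\phi_i(\langle a',x\rangle)]|$. As $\|W-UO\|\to0$, we have $\|a'-Ua\|\to0$. By (10), there is a radius $\delta_O>0$, independent of $d$, such that $\|W-UO\|\le\delta_O$ implies $\Pr_H(\|A\|\ge s_O)\ge\pi_O$.

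The matrices $O$ form a compact set. Cover it by finitely many balls of radii $\delta_O/2$, and take the smallest constants over this cover and over $j<r$. ∎

*Proof of Theorem 2.3.* Fix $m$ with $r(1-\pi_0)^m\le\delta/2$. If no constant $L$ worked, there would be a sequence of instances with $L\to\infty$, $L\le\log d$ and failure probability above $\delta$. We show that along any such sequence the failure probability is at most $\delta/2+o(1)$.

Consider a stage with $\|\Pi W\|\to0$, and condition on $W$. Let $A_1,\dots,A_m$ be the mean matrices of its units, and put $s=\max_i\|A_i\|$. By Lemma B.3, $s\ge s_0$ except with probability $(1-\pi_0)^m$. By (9), the choice $V=\sqrt L$ is valid for all units with probability tending to one. Condition on heads with these two properties. Then
$$s\le L^{1/4},\qquad \theta=\frac1{s\sqrt L}\to0,\qquad \eta sn\le2L^{5/4}\log d,\qquad d^{s_0L/2}\le R_n\le d^{2L^{5/4}}.$$
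So Lemma B.1 eventually applies to every unit, with the common value $s$.

The hypotheses of Lemma B.2 hold with $\Lambda=d^{L^2}$, outside an event of probability $o(1)$ over heads and examples. The upper bounds follow from Lemma B.1(iii), the estimate $\mathbb E\|\Psi\|^2\le pdD$, Markov's inequality and a union bound. The lower bounds follow because $\alpha$ and the $\beta_k$ are Gaussian and independent of the examples, and $\|c_k\|\ge\Lambda^{-1/2}$ with probability tending to one.

Apply Lemma B.1(ii) to a unit with $\|A_i\|=s$. The quantity $2\langle a,w_n\rangle/R_n$ converges in distribution to a standard Gaussian. Thus $R_n/\max_i\|w_n^{(i)}\|$ is bounded in probability. On the other hand, Lemmas B.1(i) and B.3(i) give
$$\max_i\frac{\|\Pi w_n^{(i)}\|}{R_n}\le\max_i\frac{\|\Pi A_i\|\,\|\bar v_i\|+\|e_i\|}{R_n}\to0$$
in probability. Lemma B.2 changes each vector by at most $1=o(R_n)$. The selected unit vector $\hat w$ therefore satisfies $\|\Pi\hat w\|\to0$ in probability.

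Induct over the stages. Outside an event of probability $r(1-\pi_0)^m+o(1)$, the final matrix has $r$ orthonormal columns and $\|\Pi W\|=o(1)$. For projections of equal rank, $\|WW^\top-UU^\top\|=\|\Pi W\|$. ∎

### B.5 The Low-Degree Bound

*Proof of Proposition 2.4.* Write $p=p^*$ and $\omega'=(\omega,\xi_S)$. Let $V$ now denote the frame of unrevealed directions. The law of $\omega'$ does not depend on $V$. Let $\Gamma_j^V(\omega')$ be the vector of conditional means of the degree-$j$ orthonormal Hermite polynomials in the unrevealed coordinates. For an independent copy $V'$, set $\kappa_j=\mathbb E_{\omega'}\langle\Gamma_j^V,\Gamma_j^{V'}\rangle$.

Expand $F$ in Hermite polynomials. The Cauchy–Schwarz inequality gives
$$(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F)^2\le\operatorname{Var}_{\mathbb Q}F\cdot\mathbb E_{V,V'}\sum_{1\le j_1+\dots+j_n\le\ell}\ \prod_{i=1}^n\kappa_{j_i}.$$

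Here $\kappa_0=1$, and $\kappa_j=0$ for $0<j<p$. As a symmetric tensor, $\Gamma_j^V$ is the image under $V^{\otimes j}$ of a tensor whose mean squared norm is at most $r^j$. Hence $|\kappa_j|\le(r\|V^\top V'\|)^j$. Moments of a coordinate of a random unit vector give $\mathbb E\|V^\top V'\|^t\le(C_rt/d)^{t/2}$.

At most $2^tn^{t/p}$ tuples have sum $t$ and all nonzero entries at least $p$. The last factor above is therefore at most
$$\sum_{t\ge p}\big(C_r'\,n^{1/p}\sqrt{\ell/d}\big)^t=o(1).\qquad∎$$

### B.6 The Exponential Separation

*Proof of Theorem 2.5(a).* Let $\mathbb E_0$ denote expectation with $\omega$ uniform and independent of $x$. By Theorem 2.2, we can fix heads for which
$$\sigma:=\mathbb E_0[T_H(\omega)\,yz_1\cdots z_K]\ne0.$$
After discarding a null set of heads, $g$ and all $u_k$ are also nonzero at $h=0$ for every outcome. These heads do not depend on $d$ or $u$.

Since the cosine is even, (3) gives
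$$A=\mathbb E[T_H(\omega)x]=\frac{\sigma}{\sqrt{2\pi}}\,u.$$
Apply Lemma B.1 with $r=D=1$, $B=d$, $s=\|A\|$ and $V=\max_\omega T_H(\omega)^2$. Choose $\eta$ so that $\theta=\delta_0/d$, where $\delta_0$ is a small constant. Let $n$ be the first time at which $R_n\ge d/\theta$. Then $n=O(d^2\log d)$. Lemma B.2 applies with probability tending to one, with $\Lambda$ a fixed power of $d$.

By parts (i) and (ii) of Lemma B.1, with probability at least $1-\delta$ the normalized output satisfies $\min_\pm\|\hat w\pm u\|^2\le C_\delta\theta$. The Bayes predictor is $\frac12\cos(\sqrt d\,\langle u,x\rangle)$, and its error is at most $7/8$. Replacing $u$ by $\hat w$ adds at most $dC_\delta\theta/4$. This is below $\delta$ for small $\delta_0$. ∎

*Proof of Theorem 2.5(b).* Two random unit vectors have inner product above $1/2$ in absolute value with probability at most $2e^{-d/8}$. A union bound gives a set $\mathcal U$ of $\lfloor e^{d/32}\rfloor$ unit vectors whose pairwise inner products lie in $[-1/2,1/2]$.

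Put $f_u=\cos(\sqrt d\,\langle u,x\rangle)$. For distinct $u,u'\in\mathcal U$,
$$\mathbb E[f_uf_{u'}]=\tfrac12\big(e^{-d(1+\langle u,u'\rangle)}+e^{-d(1-\langle u,u'\rangle)}\big)\le e^{-d/2}.$$
The Gram matrix thus has norm at most $2$. For every $F\in L^2$, it follows that
$$\sum_{u\in\mathcal U}\langle F,f_u\rangle^2\le2\|F\|_2^2.\tag{11}$$

A partial query is orthogonal to the last term of (3), so
$$\mathbb E_u\psi-\mathbb E_0\psi=\tfrac12\big\langle\mathbb E_0[y\psi\mid x],f_u\big\rangle.$$
Let $\zeta=e^{-d/200}$. By (11), the answer $\mathbb E_0\psi$ is valid for all but $1/(2\zeta^2)$ choices of $u$. Let the oracle give this answer whenever it is valid.

Fix the algorithm's randomness, and let $F$ be its output when every query receives this answer. We may assume $0<\|F\|_2<\infty$, since otherwise its error is at least $1$. Its error under $P_u$ is
$$1-\langle F,f_u\rangle+\|F\|_2^2\ \ge\ 1-\frac{\langle F,f_u\rangle^2}{4\|F\|_2^2}.$$
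By (11), this is at least $1-\zeta^2$ for all but another $1/(2\zeta^2)$ choices of $u$.

In total at most $e^{3d/200}$ vectors are excluded, which is an $e^{-\Omega(d)}$ fraction of $\mathcal U$. Averaging over the algorithm's randomness gives a fixed $u$ for which the claim holds. ∎
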